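# FROM CONTRACTION TO GENERALIZATION: A SHORT PROOF FOR ZEROTH-ORDER MULTI-OBJECTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Zeroth-order Multiple Objective Descent (SZMOD) trains one model on several objectives using only function values. Its main guarantee, for smooth and strongly convex objectives, is an explicit stability inequality together with a generalization bound of $\mathcal O(n^{-1/2})$. The existing route to such guarantees follows the second moments of two coupled sequences and then invokes a separate theorem on gradient generalization. We give a short, self-contained proof. Two linear inequalities hold on every sample path, and one application of Gronwall's inequality bounds both the first and the second moment of the distance between neighboring runs. The second moment gives a sharper stability inequality. The first moment gives the generalization rate through a single sample replacement. We also recover the optimization and population risk bounds, and show by an example that the constants in the explicit inequality must account for the number of objectives.

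## 1 INTRODUCTION

In multi-objective learning (MOL), a sample $S=\{z_i\}_{i=1}^n$ defines $M$ empirical risks that share one parameter vector:

$$\min_{x\in\mathbb R^d}F_S(x):=[f_{S,1}(x),\dots,f_{S,M}(x)],\qquad f_{S,m}=\frac1n\sum_{i=1}^n f_{z_i,m}.\tag{1}$$

Dynamic weighting methods, beginning with MGDA (Désidéri, 2012), move along a convex combination of the gradients. MoDo (Chen et al., 2024) learns the weights $\lambda_t$ of this combination by stochastic updates. The paper *From Conflicts to Convergence* (Anonymous), which we call **the source**, replaces the gradients by finite differences and obtains SZMOD. Its main result, Theorem 4, bounds the stability and generalization error under strong convexity. Its Theorem 6 deduces a bound on the population risk.

The closest earlier analysis is that of Chen et al. (2024), whose framework the source adopts. It extends the coupling of Hardt et al. (2016) through expansiveness estimates for both updates, a growth recursion in mean square, and an induction. It then passes from stability to generalization by the theorem of Lei (2023), which compares pairs of centered replace-one terms. That step has since been refined to hold with high probability (Nguyen-Cung & Nguyen, 2026). We know of no shorter proof of the SZMOD theorem. The version of the source available to us has no proofs, so our comparison is with this route, which its main text follows.

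Our proof simplifies both difficult steps.

- **Coupled Sequences:** The model update contracts, but the weight update need not. We compare two runs pathwise, without squaring or conditioning. The noise that reaches the model through the weights is bounded by a sum of the same form as the noise that reaches it directly. One mean and variance computation therefore handles both, and the argument needs no smallness condition on the weight step size.

- **From Stability to Generalization:** The root mean square distance between neighboring runs can be of order $n^{-1/2}$, which is why a sharp transfer theorem was needed. Their mean distance is only $\mathcal O(1/n)$. At that scale, one replacement in the style of Bousquet & Elisseeff (2002) is enough.

Several other ingredients are borrowed. Nikolakakis et al. (2022) treat a zeroth-order step as a gradient step plus an error. Feldman & Vondrák (2019) bound the stability of single-objective SGD pathwise. The use of bounded iterates, and of the fixed comparison weight $\lambda_0$ in the optimization bound, comes from Chen et al. (2024). Every estimate we use is proved here, with the proofs of the numbered results in the Appendix.

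## 2 PRELIMINARIES

### 2.1 NOTATION

Let $F_z=[f_{z,1},\dots,f_{z,M}]$ and $F=\mathbb E_{z\sim\mathcal D}F_z$, where $S\sim\mathcal D^n$. The matrix $\nabla F_z\in\mathbb R^{d\times M}$ has columns $\nabla f_{z,m}$. We write $\Delta^M$ for the probability simplex and $\Pi$ for the Euclidean projection onto it. If all $M$ columns of a matrix $H$ have norm at most $c$, then

$$\|H\lambda\|\le c\quad(\lambda\in\Delta^M),\qquad \|H\|_{\rm op}\le\|H\|_{\rm F}\le\sqrt M\,c.\tag{2}$$

### 2.2 ZEROTH-ORDER GRADIENT ESTIMATION

For $v>0$, the estimator defined in the source is

$$\hat\nabla f(x)=\sum_{j=1}^d\frac{f(x+ve_j)-f(x)}{v}\,e_j.$$

If $\nabla f$ is $L$-Lipschitz, Taylor's formula bounds the error in each coordinate by $Lv/2$. Hence

$$\|\hat\nabla f(x)-\nabla f(x)\|\le\eta:=Lv\sqrt d/2.\tag{3}$$

### 2.3 PROBLEM SETUP

**Error Decomposition.** The Pareto stationarity (PS) population risk, optimization error and generalization error are

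$$R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|,\qquad R_{\rm gen}=R_{\rm pop}-R_{\rm opt}.$$

Since $\|\lambda\|\le1$ on the simplex, the triangle inequality gives

$$|R_{\rm gen}(x)|\le\|\nabla F_S(x)-\nabla F(x)\|_{\rm F}.\tag{4}$$

## 3 THE STOCHASTIC ALGORITHM FOR BLACK-BOX MOL

**Algorithm 1** SZMOD (Anonymous)

**Input:** $S$, a fixed pair $(x_0,\lambda_0)\in\mathbb R^d\times\Delta^M$, and step sizes $0<\alpha_t\le\alpha$, $0<\gamma_t\le\gamma$.

For $t=0,\dots,T-1$:

1. Draw three independent uniform indices from $[n]$, giving samples $z_{t,1},z_{t,2},z_{t,3}$.
2. Set $H_s=\hat\nabla F_{z_{t,s}}(x_t)$ for $s=1,2,3$.
3. Set $\lambda_{t+1}=\Pi(\lambda_t-\gamma_tH_1^\top H_2\lambda_t)$.
4. Set $x_{t+1}=x_t-\alpha_tH_3\lambda_{t+1}$.

**Output:** $A(S)=x_T$.

Datasets $S,S'$ are *neighbors* if they differ in at most one position. As usual, the two runs use the same indices. Primes denote the run on $S'$, and $\mathbb E_A$ averages over the indices.

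## 4 OPTIMIZATION OF SZMOD

We number the assumptions as in the source and abbreviate its $\ell_{f,1},\ell_{F,1}$ to $L,L_F$. Assumption 1 is used only in the nonconvex case.

**Assumption 1.** *Every $f_{z,m}$ is $\ell$-Lipschitz.*

**Assumption 2.** *Every $\nabla f_{z,m}$ is $L$-Lipschitz, and every $\nabla F_z$ is $L_F$-Lipschitz in Frobenius norm.*

**Assumption 3.** *Every $f_{z,m}$ is $\mu$-strongly convex, and $g_0:=\sup_{z,m}\|\nabla f_{z,m}(x_0)\|<\infty$. We put $\kappa=L/\mu$.*

Finiteness of $g_0$ is implicit in the source's uniform bounds. It cannot be dropped: for $f_z(x)=(x-z)^2/2$ with $z\in\mathbb R$, changing one sample can move the output arbitrarily far.

Call $g$ a **gradient bound** if $\|\nabla f_{z,m}(x_t)\|\le g$ and $\|\hat\nabla f_{z,m}(x_t)\|\le g$ for all $z,m$ and all iterates of all runs. Under Assumptions 1 and 2, $g=\min\{\ell+\eta,\sqrt d\,\ell\}$ is a gradient bound.

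**Lemma 1** (Gradient bound under strong convexity). *Under Assumptions 2 and 3 with $\alpha\le1/L$, the number $g=(1+\kappa)(g_0+\eta)$ is a gradient bound.*

**Theorem 1** (PS optimization error). *Let Assumption 2 hold, let $g$ be a gradient bound, and take $\alpha_t=\alpha$, $\gamma_t=\gamma$. If $F_S(x_0)\lambda_0-\inf_xF_S(x)\lambda_0\le c_F$, then*

$$\frac1T\sum_{t<T}\mathbb E_AR_{\rm opt}(x_t)\le\sqrt{\frac{c_F}{\alpha T}+\frac32\gamma Mg^4+\frac12\alpha Lg^2}+Lv\sqrt d.\tag{5}$$

**Remark 1.** This gives the source's Theorem 2 with an explicit $\mathcal O(v)$ term. Under Assumption 3, one may take $c_F=g_0^2/(2\mu)$.

## 5 GENERALIZATION OF SZMOD

We first reduce generalization to the mean distance between neighboring runs, and then bound that distance.

**Proposition 1** (Generalization from a first moment). *Let Assumption 2 hold and let $g$ be a gradient bound. If $\mathbb E_A\min\{L\|x_t-x_t'\|,2g\}\le\rho$ for all neighbors $S,S'$, then*

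$$\mathbb E_{A,S}R_{\rm gen}(x_t)^2\le4Mg\left(\frac gn+2\rho\right).\tag{6}$$

**Theorem 2** (Distance between neighboring runs). *Let Assumptions 2 and 3 hold, let $\alpha\le1/L$, and let $g$ be a gradient bound. Put*

$$\tau=(3+2\kappa)Mg^2\gamma T,\qquad\sigma_1=\frac{6g/n+2\eta}{\mu},\qquad\sigma_2=\sqrt{\sigma_1^2+\frac{12\alpha g^2}{\mu n}}.$$

*For all $\gamma,v>0$, all neighbors $S,S'$ and all $t\le T$,*

$$\big(\mathbb E_A\|x_t-x_t'\|^p\big)^{1/p}\le e^\tau\sigma_p,\qquad p=1,2.\tag{7}$$

We now recall the source's main theorem. It concerns the MOL uniform stability

$$\epsilon_{\rm F}^2=\sup_{S,S'\text{ neighbors}}\ \sup_z\ \mathbb E_A\|\nabla F_z(x_T)-\nabla F_z(x_T')\|_{\rm F}^2.$$

Its hypotheses are Assumptions 2 and 3 together with

$$\alpha\le\frac1{2L},\quad\gamma T\le\min\left\{\frac{\mu^2}{484\ell_{f,d}^2\ell_{g,1}},\frac1{8(3\ell_{f,d}^2+2\ell_{g,1})}\right\},\quad v\le\frac1{nd}\min\left\{1,\frac1{2\ell_{g,1}+\ell_{g,1}^2}\right\}.\tag{8}$$

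Its conclusions are $\mathbb E_{A,S}R_{\rm gen}(x_T)=\mathcal O(n^{-1/2})$ and

$$\begin{aligned}\epsilon_{\rm F}^2\le{}&\frac{48\ell_{f,d}^2L_F^2}{\mu n}\left(\alpha+\frac{12+4M\ell_{f,d}^2}{\mu n}+\frac{10M\ell_f^4\gamma}{\mu}\right)\\&+\frac{4L_F^2}{\mu n}\left(\frac{10\alpha M\ell_{f,d}^2\gamma+\mu\gamma}{\mu\alpha}+\alpha L+\frac{2\alpha L^2}{n}\right).\end{aligned}\tag{9}$$

The source introduces $\ell_f$ only as some finite bound on the gradients, and its main text does not define $\ell_{f,d}$ or $\ell_{g,1}$. We read these as a bound on the estimated gradients and a Lipschitz constant for the weight gradient. To prove (9), we require only that some gradient bound $g\ge1$ satisfy

$$\ell_{f,d}\ge\max\{g,\tfrac12\sqrt M\,g\},\qquad\ell_{g,1}\ge\tfrac12\sqrt M\,gL.\tag{10}$$

**Theorem 3** (The source's main theorem). *Let Assumptions 2 and 3 and condition (8) hold.*

*(a) For any fixed positive values of $\ell_{f,d}$ and $\ell_{g,1}$, we have $\mathbb E_{A,S}|R_{\rm gen}(x_t)|=\mathcal O(n^{-1/2})$, uniformly in $T$ and $t\le T$.*

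*(b) With constants as in (10), inequality (9) holds. More strongly,*

$$\epsilon_{\rm F}^2\le\frac{48g^2L_F^2}{\mu n}\left(\alpha+\frac5{\mu n}\right).\tag{11}$$

**Remark 2.** Condition (10) excludes no learning problem. Since (8) gives $\eta\le L/2$, Lemma 1 always permits

$$\ell_f=g=\max\{1,(1+\kappa)(g_0+L/2)\},\qquad\ell_{f,d}=\sqrt M\,g,\qquad\ell_{g,1}=gL_F+\sqrt M\,gL.$$

Here $\ell_{f,d}$ bounds $\|\hat\nabla F_z(x_t)\|_{\rm F}$, and $\ell_{g,1}$ is the product-rule Lipschitz constant of $\nabla F_z^\top\nabla F_{z'}\lambda$ on the iterates. For $M\le4$, the per-objective choice $\ell_{f,d}=g$ is also allowed. Section 7 shows that this choice makes (9) false for large $M$.

## 6 CONNECTION BETWEEN OPTIMIZATION AND GENERALIZATION

Adding the two errors gives the source's Theorems 5 and 6. As in the source, the strongly convex statement inherits the parameter conditions of the generalization theorem.

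**Theorem 4** (PS population risk). *Take $\alpha_t=\alpha$ and $\gamma_t=\gamma$. Then*

$$\frac1T\sum_{t<T}\mathbb E_{A,S}R_{\rm pop}(x_t)=\mathcal O\big((\alpha T)^{-1/2}+\alpha^{1/2}+\gamma^{1/2}+r_n\big)+\mathcal O(v)$$

*in each of the following cases:*

*(a) Assumptions 1 and 2 hold, one finite $c_F$ serves for all $S$, and $r_n=\sqrt{T/n}$.*

*(b) Assumptions 2 and 3 and condition (8) hold, and $r_n=n^{-1/2}$.*

**Remark 3.** In case (b), the choices $T=\Theta(n^2)$ and $\alpha=\Theta(T^{-1/2})$ give population risk $\mathcal O(n^{-1/2})$. The source's separate bound on the distance to the conflict-avoidant direction is not needed, and we do not revisit it.

## 7 A SYNTHETIC EXAMPLE

We show that (9) fails if $\ell_f$ and $\ell_{f,d}$ are independent of $M$ while $\ell_{g,1}$ has its natural order $\sqrt M$.

Let $d=1$ and $z\in\{0,1\}$. Let $M$ be even, and let $b\in\{-1,1\}^M$ have zero sum. Take

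$$f_{z,m}(x)=\tfrac12(x-z-b_m)^2,\quad n=M,\quad\alpha_t=\tfrac12,\quad\gamma_t=\tfrac1M,\quad T=\lfloor c\sqrt M\rfloor,$$

with $x_0=-v/2$ and $\lambda_0=\mathbf 1/M$. Then $\mu=L=1$ and $L_F^2=M$. Condition (8) holds for a small constant $c>0$ and small enough $v$, and $g=6$ is a gradient bound by Lemma 1.

Put $y_t=x_t+v/2$, so that $\hat\nabla f_{z,m}(x_t)=y_t-z-b_m$. Suppose that $\lambda_t=(\mathbf 1+\theta_tb)/M$ and $|y_t-z_{t,2}|\le1$. Adding a multiple of $\mathbf 1$ does not change a projection onto $\Delta^M$, so $\lambda_{t+1}$ has the same form, and

$$\theta_{t+1}=y_t-z_{t,2},\qquad y_{t+1}=y_t+\tfrac12(z_{t,3}-z_{t,2}).$$

If $S$ consists of zeros, then $y_T=0$. Let $S'$ contain a single one. If that sample occurs exactly once among the $2T$ draws $z'_{t,2},z'_{t,3}$, the formulas apply at every step and give $|y_T'|=1/2$. For $n\ge4T$, this event has probability $\frac{2T}n(1-\frac1n)^{2T-1}\ge T/n$. Thus

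$$\epsilon_{\rm F}^2\ge\frac{MT}{4n}=\frac T4\longrightarrow\infty\qquad(M\to\infty),$$

while the right side of (9) stays bounded.

## 8 CONCLUSION

Under strong convexity, dynamic weighting costs at most a factor $e^\tau$ over the stability bound for fixed weights. This single estimate yields the explicit stability inequality for SZMOD and, after one sample replacement, its $\mathcal O(n^{-1/2})$ generalization rate. Finite differences enter these arguments only through (3), so setting $\eta=0$ covers exact gradients as well.

## REFERENCES

Anonymous. From conflicts to convergence: A zeroth-order method for multi-objective learning. Manuscript under double-blind review.

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Lisha Chen, Heshan Fernando, Yiming Ying, and Tianyi Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *Journal of Machine Learning Research*, 25(193):1–53, 2024.

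Jean-Antoine Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350(5–6):313–318, 2012.

Vitaly Feldman and Jan Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

Yunwen Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In *Conference on Learning Theory*, pp. 191–227, 2023.

Thanh Nguyen-Cung and Binh T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. *arXiv:2611.39677*, 2026.

Konstantinos E. Nikolakakis, Farzin Haddadpour, Dionysios S. Kalogerias, and Amin Karbasi. Black-box generalization: Stability of zeroth-order learning. *arXiv:2202.06880*, 2022.

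## APPENDIX A: PROOFS FOR OPTIMIZATION

### A.1 PROOF OF LEMMA 1

We use the standard contraction of a gradient step. If $\psi$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0\le a\le1/L$, then

$$x\mapsto x-a\nabla\psi(x)\quad\text{is }(1-\mu a)\text{-Lipschitz}.\tag{12}$$

For $\psi\in C^2$, the Jacobian is symmetric with spectrum in $[0,1-\mu a]$. The general case follows by mollification.

Apply (12) to $\psi=F_{z_{t,3}}\lambda_{t+1}$ at $x_t$ and $x_0$. With (3), this gives

$$\|x_{t+1}-x_0\|\le(1-\mu\alpha_t)\|x_t-x_0\|+\alpha_t(g_0+\eta).$$

By induction, $\|x_t-x_0\|\le(g_0+\eta)/\mu$. The true gradients at $x_t$ therefore have norm at most $g_0+\kappa(g_0+\eta)$, and estimation adds at most $\eta$. ∎

### A.2 PROOF OF THEOREM 1

Let $\mathbb E_t$ condition on the draws before step $t$. The matrices $H_1,H_2,H_3$ are conditionally independent with mean $H=\hat\nabla F_S(x_t)$. Put $a_t=H\lambda_t$ and $\psi=F_S\lambda_0$.

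By (2), $\|H_1^\top H_2\lambda_t\|\le\sqrt Mg^2$. Since $\Pi$ is nonexpansive, we obtain $\|H_3(\lambda_{t+1}-\lambda_t)\|\le\gamma Mg^3$ and

$$\mathbb E_t\|\lambda_{t+1}-\lambda_0\|^2\le\|\lambda_t-\lambda_0\|^2-2\gamma\langle a_t-H\lambda_0,a_t\rangle+\gamma^2Mg^4.$$

The first of these bounds, smoothness, and $\|\nabla\psi(x_t)\|\le g$ give

$$\mathbb E_t\psi(x_{t+1})\le\psi(x_t)-\alpha\langle\nabla\psi(x_t),a_t\rangle+\alpha\gamma Mg^4+\tfrac12\alpha^2Lg^2.$$

Let $\Phi_t=\psi(x_t)/\alpha+\|\lambda_t-\lambda_0\|^2/(2\gamma)$. Since $\|H\lambda_0-\nabla\psi(x_t)\|\le\eta$, the two displays yield

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\|a_t\|^2+\eta\|a_t\|+\tfrac32\gamma Mg^4+\tfrac12\alpha Lg^2.$$

Let $r=T^{-1}\sum_{t<T}\mathbb E_A\|a_t\|$, and let $B$ be the expression under the root in (5). Telescoping and Jensen's inequality give $r^2\le B+\eta r$, so $r\le\sqrt B+\eta$. Finally, $R_{\rm opt}(x_t)\le\|a_t\|+\eta$ and $2\eta=Lv\sqrt d$. ∎

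## APPENDIX B: PROOFS FOR GENERALIZATION

### B.1 PROOF OF PROPOSITION 1

Fix $m$, write $x=x_t$, and set

$$\phi(y,z)=\nabla f_{z,m}(y)-\mathbb E_{\tilde z\sim\mathcal D}\nabla f_{\tilde z,m}(y),\qquad D=\frac1n\sum_{i=1}^n\phi(x,z_i).$$

Thus $D$ is column $m$ of $\nabla F_S(x)-\nabla F(x)$. Both $\phi$ at an iterate and $D$ have norm at most $2g$.

Fix $i$ and replace $z_i$ by an independent copy, obtaining $x'$ and $D'$. With $q=\min\{L\|x-x'\|,2g\}$, we have, for every $z$,

$$\|\phi(x,z)-\phi(x',z)\|\le2q,\qquad\|D-D'\|\le2q+2g/n.$$

The pair $(x',D')$ is independent of $z_i$, so $\mathbb E\langle\phi(x',z_i),D'\rangle=0$. Therefore

$$\mathbb E\langle\phi(x,z_i),D\rangle=\mathbb E\langle\phi(x,z_i)-\phi(x',z_i),D\rangle+\mathbb E\langle\phi(x',z_i),D-D'\rangle\le8g\rho+\frac{4g^2}n.$$

The average of the left side over $i$ is $\mathbb E\|D\|^2$. Sum over $m$ and apply (4). ∎

### B.2 PROOF OF THEOREM 2

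Let $I_t$ indicate that one of the three indices at step $t$ is the position where $S,S'$ may differ. The $I_t$ are independent, with mean at most $3/n$. Define

$$\delta_t=\|x_t-x_t'\|,\qquad\beta_t=\sqrt M\,g\,\|\lambda_t-\lambda_t'\|,\qquad\xi_t=2\eta+2gI_t,\qquad h=\gamma Mg^2.$$

**Step 1: two pathwise inequalities.** For $s=1,2,3$, write

$$H_s-H_s'=\nabla F_{z_{t,s}}(x_t)-\nabla F_{z_{t,s}}(x_t')+E_s.$$

Each column of $E_s$ has norm at most $\xi_t$: the two estimation errors contribute $2\eta$, and changing the sample at $x_t'$ contributes $2gI_t$. In particular, each column of $H_s-H_s'$ has norm at most $L\delta_t+\xi_t$. The update directions of the two runs differ by

$$\begin{aligned}H_3\lambda_{t+1}-H_3'\lambda_{t+1}'&=(H_3-H_3')\lambda_{t+1}+H_3'(\lambda_{t+1}-\lambda_{t+1}'),\\H_1^\top H_2\lambda_t-H_1'^\top H_2'\lambda_t'&=(H_1-H_1')^\top H_2\lambda_t+H_1'^\top(H_2-H_2')\lambda_t+H_1'^\top H_2'(\lambda_t-\lambda_t').\end{aligned}$$

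For the model, apply (12) to $F_{z_{t,3}}\lambda_{t+1}$. For the weights, use nonexpansiveness of $\Pi$. Bounding the remaining products by (2) gives

$$\delta_{t+1}\le(1-\mu\alpha_t)\delta_t+\alpha_t(\xi_t+\beta_{t+1}),\tag{13}$$

$$\beta_{t+1}\le\beta_t+h(\beta_t+2L\delta_t+2\xi_t),\tag{14}$$

with $\delta_0=\beta_0=0$.

**Step 2: one noise estimate.** Write $|X|_p=(\mathbb E_A|X|^p)^{1/p}$. Call deterministic weights $w_k$ *admissible* if $0\le w_k\le\alpha$ and $\sum_kw_k\le1/\mu$. For such weights, the nonnegative sum $\sum_kw_k\xi_k$ has mean at most $\sigma_1$. By independence, its variance is at most $(12g^2/n)\sum_kw_k^2\le12\alpha g^2/(\mu n)$. Hence

$$\Big|\sum_kw_k\xi_k\Big|_p\le\sigma_p,\qquad p=1,2.\tag{15}$$

**Step 3: Gronwall's inequality.** Put

$$W=\min\{1/\mu,\alpha T\},\qquad u_t=\sigma_p+W\max_{k\le t}|\beta_k|_p.$$

Unrolling (13) gives

$$\delta_t\le\sum_{k<t}w_k(\xi_k+\beta_{k+1}),\qquad w_k=\alpha_k\prod_{k<j<t}(1-\mu\alpha_j).$$

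Here $0\le w_k\le\alpha$ and $\mu\sum_{k<t}w_k=1-\prod_{j<t}(1-\mu\alpha_j)\le1$. So these weights are admissible and sum to at most $W$. The triangle inequality for $|\cdot|_p$ and (15) give $|\delta_t|_p\le u_t$.

Next, sum (14), multiply by $W$, and use $WL\le\kappa$:

$$W\beta_t\le h\sum_{k<t}(W\beta_k+2\kappa\delta_k)+2hT\sum_{k<T}\frac WT\,\xi_k.$$

The $T$ constant weights $W/T$ are also admissible. Thus

$$W|\beta_t|_p\le h(1+2\kappa)\sum_{k<t}u_k+2hT\sigma_p.$$

The right side is nondecreasing in $t$, so

$$u_t\le(1+2hT)\sigma_p+h(1+2\kappa)\sum_{k<t}u_k.$$

By induction,

$$|\delta_t|_p\le u_t\le(1+2hT)\big(1+h(1+2\kappa)\big)^t\sigma_p\le e^{(3+2\kappa)hT}\sigma_p=e^\tau\sigma_p.\qquad∎$$

### B.3 PROOF OF THEOREM 3

**(a)** By (8), $\eta\le L/(2n)$ and $\gamma T$ is bounded by a constant. Lemma 1 supplies the gradient bound $g=(1+\kappa)(g_0+L/2)$, so $\tau=\mathcal O(1)$. By Theorem 2 with $p=1$, Proposition 1 applies with $\rho=\kappa e^\tau(6g+L)/n$. Therefore

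$$\mathbb E_{A,S}|R_{\rm gen}(x_t)|\le2\sqrt{\frac{Mg\,[g+2\kappa e^\tau(6g+L)]}{n}}.$$

**(b)** Condition (8) bounds $\gamma T$ by each of

$$\frac1{24\ell_{f,d}^2},\qquad\frac{\mu^2}{484\ell_{f,d}^2\ell_{g,1}},\qquad\frac1{16\ell_{g,1}}.$$

Taking the geometric mean of the last two gives $\gamma T\le\mu/(88\ell_{f,d}\ell_{g,1})$. By (10),

$$\tau\le\left(12\ell_{f,d}^2+\frac{8\ell_{f,d}\ell_{g,1}}\mu\right)\gamma T\le\frac12+\frac1{11}<\log2.$$

Also $2\eta\le L/(2n\ell_{g,1})\le1/(ng)\le g/n$, so $\sigma_1\le7g/(\mu n)$. Assumption 2 and Theorem 2 with $p=2$ now give

$$\epsilon_{\rm F}^2\le4L_F^2\left(\frac{12\alpha g^2}{\mu n}+\frac{49g^2}{\mu^2n^2}\right)\le\frac{48g^2L_F^2}{\mu n}\left(\alpha+\frac5{\mu n}\right).$$

This is (11). It implies (9), because $g\le\ell_{f,d}$, $5\le12$, and all other terms of (9) are nonnegative. ∎

### B.4 PROOF OF THEOREM 4

In case (a), neighboring runs coincide unless the differing position is drawn, which has probability at most $3T/n$. Proposition 1 with $\rho=6gT/n$ gives $\mathbb E_{A,S}|R_{\rm gen}(x_t)|\le2g\sqrt{M(1+12T)/n}$.

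In case (b), Theorem 3(a) bounds the generalization error, while Lemma 1 and Remark 1 supply $g$ and $c_F$.

In both cases, average over $t$, add the expectation of (5) over $S$, and use $R_{\rm pop}=R_{\rm opt}+R_{\rm gen}$. ∎
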